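# A Framework for Lossless Online Clustering of Massive-Domain Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract— We study stream clustering in which every record receives a permanent cluster label on arrival. Known algorithms use extra labels to come within a constant factor of the optimal offline k-means cost. Over massive domains, even a single cluster may meet such a guarantee. We show that the loss can be removed entirely. Consider a stream, fixed in advance, of at most $N$ points of norm at most $R$ in any dimension, where distinct points are at least unit distance apart and $N$ and $R$ are known. We give a randomized algorithm, polynomial-time in exact real arithmetic, which uses $k^{O(k)}\log^{O(1)}(NR)$ labels. With high probability, the cost of its clusters about their centroids is at all times at most that of the best offline partition into $k$ clusters. For categorical records, a sketch makes the number of memory words independent of the domain size, at ratio $1+\epsilon$. With unrestricted computation, ratio $1+\epsilon$ needs only $O(k\epsilon^{-3}\log^4(NR))$ labels in expectation. We also prove that ratio 1 requires $\Omega(k\log N)$ labels for $2\le k\le\sqrt N$, and $\Omega(\sqrt{N/\log N})$ labels if the algorithm is deterministic.**

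## I. Introduction

Many data streams have attributes, such as network addresses or product identifiers, with millions of possible values. Aggarwal [1] introduced the problem of clustering these *massive-domain* streams. His *CSketch* algorithm sends each record to the cluster with which it has the largest estimated dot product, and never revisits the decision. He proved that, with high probability, no assignment is significantly worse than the one which exact counts would give.

The benchmark in that analysis is the same greedy rule with unlimited memory, and this rule carries no guarantee of quality. We ask whether permanent assignments can match the strongest benchmark, an algorithm which sees the whole stream and computes an optimal partition.

Represent a record with $d$ attributes by the indicator vector of its $d$ attribute-value pairs. For $n$ records, the sum of the dot products between the records and their own final centroids equals $dn$ minus the k-means cost. Maximizing the similarity used in [1] is therefore the k-means problem.

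Approximation guarantees for this cost say little over massive domains. If no value occurs in more than a fraction $\phi$ of the records, then every partition into at most $k$ clusters costs between $(1-k\phi)dn$ and $dn$. When $k\phi$ is much smaller than $\epsilon$, putting all records together is already a $(1+\epsilon)$-approximation. We therefore seek a *lossless* algorithm, whose cost is at most the optimum $\mathrm{OPT}_k$ itself. Any bounded ratio requires more than $k$ labels [2], so the question is how many are needed. Our results are as follows:

- On streams fixed in advance, $k^{O(k)}\log^{O(1)}(NR)$ labels suffice for lossless clustering in every dimension (Theorem 1). The exponent of the logarithm is an absolute constant.
- For categorical streams, the same number of labels gives ratio $1+\epsilon$ with a number of memory words independent of the domain size (Theorem 2).
- If computation is unrestricted, a number of labels linear in $k$ and polynomial in $\epsilon^{-1}\log(NR)$ gives ratio $1+\epsilon$ (Theorem 3).
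- Lossless clustering needs $\Omega(k\log N)$ labels for $2\le k\le\sqrt N$, even with one attribute (Theorem 4). It needs polynomially many in $N$ if the algorithm is deterministic or the stream can react to the labels (Theorem 5).

We review earlier work next. Section II presents the algorithms and their analysis. Section III proves the lower bounds, and Section IV summarizes the results and the remaining gap.

### A. Related Work

Liberty, Sriharsha and Sviridenko [2] studied k-means with permanent labels, building on Meyerson's facility location algorithm [3]. With $k$ times polylogarithmically many clusters, they obtain ratio $O(\log n)$. They obtain a constant ratio when the stream length and a lower bound on the optimum are given. Bhaskara and Ruwanpathirana [4] improved the logarithmic ratio to a constant. These algorithms are simple and use data points as centers, whereas we measure a cluster about its centroid. To our knowledge, no earlier algorithm achieves ratio 1, or a ratio arbitrarily close to 1 with nearly $k$ labels, on arbitrary high-dimensional streams.

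Other online models do not produce a permanent partition of this kind. In the online learning model [5], [6], [7], the centers move over time, each point is charged against the current centers, and the bounds contain additive terms. In consistent clustering [8], the centers change rarely, but old points may be reassigned.

We use several known ideas. The comparison between k-means and principal subspaces is due to Drineas et al. [9]. Our distribution over subspaces is a lazily updated form of the capped matrix weights of Warmuth and Kuzmin [10]. Our low-dimensional rule follows the heavy-cell decomposition of Frahling and Sohler [11]. Theorem 3 adapts the online covering method of Alon et al. [12].

The main new ingredient is Lemma 3, a power method which respects the order of arrival and outputs a partition. Its role resembles that of the rule for picking a winner in [13]. Low-regret rules for tracking a leading eigenvector are known [14], but they output a moving vector rather than clusters. The use of Lemma 3 to pay for changes of subspace, and the bound in Lemma 6, also appear to be new.

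## II. Lossless Clustering Model

The stream $X_1,\dots,X_n\in\mathbb R^m$ is fixed before the algorithm draws its random bits. The algorithm knows $k\ge2$, a bound $N\ge n$, and a bound $R\ge1$ on the norms. Distinct records are at distance at least 1. For categorical records we may take $R=\sqrt d$. We write
$$L=\lceil\log_2(2NR)\rceil,\qquad \ell=k+1.$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ and positive part $A_+$.

The cost of a partition into clusters $C$ with centroids $\mu_C$ is
$$\mathrm{cost}=\sum_C\sum_{x\in C}\|x-\mu_C\|^2=\sum_x\|x\|^2-\mathrm{gain},\qquad \mathrm{gain}=\sum_C\frac{\|\sum_{x\in C}x\|^2}{|C|}.$$

*Observation 1:* Refining a partition or deleting points does not increase its cost. Cost and gain are additive over orthogonal subspaces. If the numbers $y_t$ are constant on each cluster and not all zero, then Cauchy–Schwarz gives $\mathrm{gain}\ge\|\sum_t y_tx_t\|^2/\|y\|^2$.

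Offline, it is easy to match $\mathrm{OPT}_k$ with extra clusters. Projecting onto the best $\ell$-dimensional subspace loses at most $\mathrm{OPT}_k-\lambda$, where $\lambda$ is the top eigenvalue of the scatter of the optimal residuals. The surplus $\lambda$ pays for a fine partition inside that subspace.

Online, the subspace moves, and each move requires fresh labels. It must also be tracked closely, because $\lambda$ may be as small as $\mathrm{OPT}_k/N$. A stream which keeps introducing weak new directions can force many moves. We will extract a small additional gain from each such episode. The accumulated gain then allows us to track the subspace less closely.

The algorithm, which we call *LCluster*, combines two labeling rules.

**The rule Grid($\rho$).** This rule labels points of norm at most $R$ in $\mathbb R^\ell$, for a given $\rho\in(0,1)$. Let $\omega=1/(200N^2)$. Subdivide $[-R,R]^\ell$ dyadically into $J=O(L)$ levels of cubes, so that the bottom cubes have squared diameter at most $\omega/(2N)$. Let $\Gamma=kJ(4\sqrt\ell/\rho)^\ell$.

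The rule works in stages, starting with budget $f=\omega/(2\Gamma)$. Let $n_Q$ count the points assigned to cube $Q$ in the current stage. A new point descends from the root to the first cube with $(n_Q+1)\operatorname{diam}(Q)^2\le f$, or to the bottom if there is none. Its label is the stage together with that cube. The cubes through which it passed without stopping are *marked*. Once more than $(J+1)\Gamma$ cubes are marked, a new stage begins: $f$ doubles, and the counts and marks are cleared.

**The rule Split($\beta$).** This rule labels vectors $z_1,z_2,\dots$ of any dimension. Define the lower triangular matrix $T$ by
$$T_{ts}=\langle z_t,z_s\rangle/\beta\quad(s<t),\qquad T_{tt}=\|z_t\|^2/(2\beta).$$
Choose $j$ and $g$ independently and uniformly from $\{0,\dots,L-1\}$. Let $u=T^j\xi$, where $\xi$ is a vector of independent random signs. Divide the indices into consecutive blocks of length $2^g$, and obtain $y$ by multiplying each block of $u$ by a fresh random sign.

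Let $\sigma=1/(880L^2)$, and let $C_0$ be a large constant. The label $\tilde y_t$ is obtained by rounding $y_t$ toward zero into the set
$$\{0\}\cup\{\pm(1+\sigma/8)^i: i\in\mathbb Z,\ |i|\le C_0L^4\}.$$
Since $T$ is triangular, this label can be computed when $z_t$ arrives, from $j$ running sums of vectors. The rule uses $O(L^4)$ labels on every input.

**Periods and epochs.** If $N\le2\ell$, we give each record its own label. Otherwise we may assume $2\ell<m\le N$, by applying Gram–Schmidt to the arriving records and padding with zeros. For constants $C_1$ and $C_2$, chosen sufficiently large in this order, set
$$\delta=\frac1{C_2\ell^3L^7},\qquad M=\left\lceil\frac{C_1L^6}\delta\right\rceil,\qquad E=M+\left\lceil\frac{12\ell L}\delta\right\rceil+1,$$
$$h=\lceil\log_2(E+1)\rceil,\qquad \rho^2=\frac1{35000\,\ell h^2}.$$
With $C_1$ fixed, these choices give
$$E\delta^2\ell^2L=O(1/C_2).\tag{1}$$

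We let $X_t$ occupy the time interval $[t-1,t]$. Time is divided into *periods*, and each period is divided into *epochs*. If $X_t$ overlaps an epoch for time $\alpha>0$, it contributes the *piece* $\sqrt\alpha X_t$ to that epoch. The record is *whole* if $\alpha=1$, and *cut* otherwise. The *scatter* of a set of pieces is the sum of the matrices $xx^T$.

Each period has a scale $\nu$. The first scale is $1/(2N)$, and each later scale is twice the previous one. At the start of an epoch, let $A$ be the scatter of the earlier epochs of the same period. Let $a_1\ge\dots\ge a_m$ be its eigenvalues and $v_1,\dots,v_m$ its orthonormal eigenvectors, with ties broken deterministically. The *outer part* of a vector is its projection onto the span of $\{v_i:i>2\ell\}$.

Let $B$ be the scatter of the current epoch. The epoch is *complete* at the first moment when
$$\|(A+\nu I)^{-1/2}B(A+\nu I)^{-1/2}\|=\delta.\tag{2}$$
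Thus $B\preceq\delta(A+\nu I)$ always holds. A complete epoch is *outer* if the scatter of the outer parts of its pieces has norm at least $\delta\nu/2$. After a complete epoch, the period is *finished* if $\lambda_\ell(A+B)\ge\nu$, or if it has had $M$ outer epochs. All these boundaries depend only on the stream.

**The subspace of an epoch.** Let $\theta=\nu/(100\ell L)$, and choose $\mu$ so that the numbers
$$p_i=\min\{1,e^{(a_i-\mu)/\theta}\}$$
sum to $\ell$. They are non-increasing, so $p_i\le\ell/i$. Select exactly $\ell$ indices, including $i$ with probability $p_i$. To do so, lay intervals of lengths $p_i$ end to end and take those hit by a random translate of the integers. Let $\Pi$ be the projection onto the selected eigenvectors. Its expectation is $P=\sum_ip_iv_iv_i^T$.

```
Algorithm LCluster(Stream: D, NumClusters: k, Bounds: N, R)
begin
  ν = 1/(2N);
  repeat                                        {one period}
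    A = 0;
    repeat                                      {one epoch}
      Draw Π from A; set B = 0;
      Start fresh copies of Grid(ρ) and Split(δν/2);
      for each piece x of the epoch do
        Send the outer part of x to Split; add xx' to B;
        if x is a whole record then send Πx to Grid, and
          output (period, epoch, Grid label, Split label);
      A = A + B;
    until (the period is finished);
    ν = 2ν;
  until (D is exhausted);
end
```
Fig. 1. The Lossless Clustering Algorithm (LCluster Algorithm)

The algorithm is shown in Figure 1. All projections and all copies of Split use independent randomness. There are two exceptions to its output. As long as at most $k$ distinct records have appeared, records are labeled by their identity while the algorithm runs in the background. After that, every cut record receives a private label. Both kinds of cluster have cost zero. By Observation 1, removing their records from the other clusters can only help.

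### A. Analysis of the Labeling Rules

*Lemma 1:* On at most $N$ points, Grid($\rho$) uses $O(kL^3)(8\sqrt\ell/\rho)^\ell$ labels. Its cost is at most $5\rho^2O+\omega$, where $O$ is the optimal k-means cost of its input.

*Proof:* Call a cube $Q$ *near* if it lies within distance $\operatorname{diam}(Q)/\rho$ of an optimal center, and *far* otherwise. Each center has at most $(2\sqrt\ell/\rho+2)^\ell$ near cubes per level, so at most $\Gamma$ cubes are near. For a point in a far cube, $\operatorname{diam}(Q)^2$ is at most $\rho^2$ times its optimal cost.

A marked cube contains more than $f/\operatorname{diam}(Q)^2$ points. If it is far, these points have total optimal cost above $f/\rho^2$. A finished stage has more than $J\Gamma$ far marked cubes, and each point lies in $J$ cubes. Hence $\Gamma f\le\rho^2O$ in every finished stage. Since $O\le NR^2$, there are $O(L)$ stages. The sum of $\Gamma f$ over all stages is at most $\max\{\omega/2,4\rho^2O\}$.

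A cluster costs at most $n_Q\operatorname{diam}(Q)^2$. The far cubes therefore cost at most $\rho^2O$ in total, and the bottom cubes at most $\omega/2$. Every other cube is near and costs at most $f$ per stage. This proves the cost bound.

Every cube used as a label is the root or a child of a marked cube. A stage thus uses at most $1+2^\ell((J+1)\Gamma+J)$ labels. ■

We will use the following form of the Rademacher–Menshov argument twice.

*Lemma 2:* Let $F_0=0,F_1,\dots,F_n$ be matrices of the same shape, with $n<2^r$. For each level $0\le g<r$, divide $\{1,\dots,n\}$ into consecutive blocks of length $2^g$, the last of which may be shorter. For a block $b=(s,t]$, let $\Delta_b=F_t-F_s$. Then for every $t$,
$$F_tF_t^T\preceq r\sum_b\Delta_b\Delta_b^T,$$
where the sum runs over the blocks of all levels.

*Proof:* The binary expansion of $t$ expresses $F_t$ as a sum of at most $r$ of the matrices $\Delta_b$. Apply Cauchy–Schwarz to $F_t^Tv$ for each vector $v$. ■

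The next lemma shows that a large eigenvalue can be turned into gain online, whatever the order of arrival.

*Lemma 3:* There is a constant $c>0$ with the following property. Let $z_1,\dots,z_n$ be a fixed sequence with $n\le N$ and $\beta\le\|\sum_tz_tz_t^T\|\le4\beta$. With probability at least $c/L^2$, the partition produced by Split($\beta$) has gain at least $c\beta/L^4$.

*Proof:* Rescale so that $\beta=1$. The Gram matrix of the vectors is $G=T+T^T\succeq0$, and $1\le\|G\|\le4$.

We first show that the powers of $T$ do not decay too quickly:
$$\|T^j\|\ge(22L)^{-j}\qquad(0\le j\le L).\tag{3}$$
This is clear for $j\le1$. For $j\ge2$, let $\tau=\|T^j\|^{1/j}$, which is positive because $T$ has a nonzero diagonal entry. Since $T+T^T\succeq0$, we have $\|e^{-sT}\|\le1$ for $s\ge0$. Taylor's formula with integral remainder gives
$$\Big\|e^{-sT}-\sum_{i<j}\frac{(-sT)^i}{i!}\Big\|\le\frac{(s\tau)^j}{j!}\le1\qquad\text{for }0\le s\le s_0=\frac j{e\tau}.$$
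Let $v$ be a top unit eigenvector of $G$. The polynomial $q(s)=\sum_{i<j}(-s)^i\,v^TT^iv/i!$ is bounded by 2 on $[0,s_0]$, and $|q'(0)|=\|G\|/2\ge1/2$. Markov's polynomial inequality states that $\max|q'|\le2(\deg q)^2\max|q|/s_0$ on this interval. Hence $1/2\le4ej\tau$, which proves (3).

Since $\|T^0\|_F=\sqrt n\le2^L$, inequality (3) at exponent $L$ shows that some $j<L$ satisfies
$$\|T^{j+1}\|_F\ge\|T^j\|_F/(44L).$$
Fix this $j$, and let $w=\|T^j\|_F^2=\mathbb E\|u\|^2$. By (3) and the bound $\|T\|\le\|G\|_F\le4\sqrt N$, we have $2^{-O(L^2)}\le w\le2^{O(L^2)}$.

Let $S_t=\sum_{s\le t}u_sz_s$, so that $(Tu)_t=\langle z_t,S_{t-1}+S_t\rangle/2$. Lemma 2 applied to the vectors $S_t$ gives
$$\|Tu\|^2\le L\sum_b\sum_t\langle z_t,\Delta_b\rangle^2\le4L\sum_b\|\Delta_b\|^2.$$
Let $Y_g$ be the sum of $\|\Delta_b\|^2$ over the blocks of level $g$. Taking expectations, we find a level with $\mathbb EY_g\ge\gamma w$, where $\gamma=(88L^2)^{-2}$. The rule chooses this pair $(j,g)$ with probability $1/L^2$. Condition on that choice.

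A sum $Z$ of fixed vectors with independent random signs satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By the Paley–Zygmund inequality, $\|Z\|^2$ is at least half its mean with probability at least $1/12$. This applies to $Y_g$ as a function of $\xi$. Given $\xi$, it also applies to $\sum_ty_tz_t$, whose mean squared norm over the block signs is $Y_g$. In addition, $\Pr(\|u\|^2>24w)\le1/24$. With probability at least $1/288$, we therefore have
$$\Big\|\sum_ty_tz_t\Big\|^2\ge\frac{\gamma w}4\qquad\text{and}\qquad\|y\|^2\le24w.$$

On this event $\|\sum_ty_tz_t\|\ge\sigma\|y\|$. Since $\|G\|\le4$, we also have $\|y\|^2\ge\gamma w/16$. Thus $\|y\|$ lies between $2^{-O(L^2)}$ and $2^{O(L^2)}$. For large $C_0$, rounding changes $y_t$ by at most $\sigma|y_t|/8+\sigma\|y\|/(8\sqrt N)$. Hence $\|y-\tilde y\|\le\sigma\|y\|/4$, and
$$\Big\|\sum_t\tilde y_tz_t\Big\|\ge\sigma\|y\|-2\|y-\tilde y\|\ge\frac\sigma2\|y\|\ge\frac\sigma2\|\tilde y\|.$$
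By Observation 1, the gain is at least $\sigma^2/4$. ■

### B. Analysis of the Clustering Algorithm

*Lemma 4:* There are $O(L)$ periods, and each has at most $E$ epochs.

*Proof:* A complete epoch satisfies $\delta\nu\le\|B\|\le NR^2$. The scale can therefore double only $O(L)$ times.

Consider a complete epoch which is not outer. Write the matrix in (2) in two-by-two block form, with the first block on $H=\operatorname{span}(v_1,\dots,v_{2\ell})$. Its second diagonal block has norm less than $\delta/2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. The first block therefore has norm at least $\delta/2$. By eigenvalue interlacing,
$$\prod_{i\le2\ell}(\lambda_i(A+B)+\nu)\ge\det\big((A+B+\nu I)|_H\big)\ge(1+\delta/2)\prod_{i\le2\ell}(a_i+\nu).$$
The potential $\sum_{i\le2\ell}\ln(1+a_i/\nu)$ thus rises by at least $\delta/4$. It starts at zero, never decreases, and is at most $2\ell\ln(1+2N^2R^2)\le3\ell L$. A period consequently has at most $12\ell L/\delta$ such epochs. It also has at most $M$ outer epochs and one incomplete epoch. ■

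Now fix optimal centers for $X_1,\dots,X_n$, and let $r_t$ be $X_t$ minus its nearest center. Fix one period, finished or not, with scale $\nu$. Index its epochs by $e=0,1,\dots$, and write $A_e,B_e,P_e,\Pi_e$ for their matrices. Let $W_e=\sum_t\alpha_{e,t}r_tr_t^T$, where $\alpha_{e,t}$ is the overlap of $X_t$ with epoch $e$. Put
$$\hat A=\sum_eB_e,\qquad W=\sum_eW_e,\qquad\lambda=\|W\|.$$

The quadratic forms of $\hat A$ and $W$ agree on the orthogonal complement of the $k$ centers. This gives the first inequality below. The second follows by projecting onto an $\ell$-dimensional subspace which contains the centers and a top eigenvector of $W$:
$$\lambda_\ell(\hat A)\le\lambda,\qquad\sum_{i>\ell}\lambda_i(\hat A)\le\operatorname{tr}W-\lambda.\tag{4}$$

At the start of every epoch, $a_\ell<\nu$. Also, $1\le\sum_{i\ge\ell}p_i\le me^{(a_\ell-\mu)/\theta}$. It follows that
$$\mu\le a_\ell+\theta\ln m\le2\nu.\tag{5}$$

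In the next three lemmas, *with high probability* means with failure probability $e^{-\Omega(C_2L)}$. We first bound the loss from holding the subspace fixed during each epoch.

*Lemma 5:* With high probability,
$$\sum_e\langle I-\Pi_e,B_e\rangle\le\operatorname{tr}W-\lambda+\frac{3\nu}{100}.$$

*Proof:* Let $\mathcal F=\{P':0\preceq P'\preceq I,\ \operatorname{tr}P'=\ell\}$, and define
$$\Phi(A)=\max_{P'\in\mathcal F}\big(\langle A,P'\rangle-\theta\operatorname{tr}P'\ln P'\big).$$
Consider one epoch, and let $Y=(A-\mu I)_+$. Then $A=\mu I+\theta\ln P+Y$. Moreover, $Y$ has rank at most $\ell$, and $Y^{1/2}P=Y^{1/2}$.

For $P'\in\mathcal F$, put $D=P'-P$ and $y=\langle Y,I-P'\rangle\ge0$. Substitution gives
$$\langle A,P'\rangle-\theta\operatorname{tr}P'\ln P'=\mu\ell+\operatorname{tr}Y-y-\theta\operatorname{tr}P'(\ln P'-\ln P).$$
The quantum Pinsker inequality, for positive matrices of trace $\ell$, bounds the last trace from below by $\|D\|_1^2/(2\ell)$. Thus $P$ attains $\Phi(A)$, and
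$$\Phi(A+B)-\Phi(A)-\langle P,B\rangle\le\max_{P'\in\mathcal F}\Big(\langle B,D\rangle-y-\frac{\theta\|D\|_1^2}{2\ell}\Big).\tag{6}$$

By (5), $B\preceq\delta(Y+3\nu I)=\delta UU^T$, where $U=[\,Y^{1/2}\ \ \sqrt{3\nu}\,I\,]$. We can therefore write $B=UKU^T$ with $0\preceq K\preceq\delta I$. Expand $\langle B,D\rangle=\langle K,U^TDU\rangle$ in blocks.

The first diagonal block contributes at most zero, because $Y^{1/2}DY^{1/2}=-Y^{1/2}(I-P')Y^{1/2}\preceq0$. For the off-diagonal blocks, we use
$$\|Y^{1/2}D\|_1\le\sqrt\ell\,\|Y^{1/2}(I-P')\|_F\le\sqrt{\ell y}.$$
It follows that $\langle B,D\rangle\le2\delta\sqrt{3\nu\ell y}+3\delta\nu\|D\|_1$. Maximizing separately over $y$ and $\|D\|_1$ bounds (6) by
$$3\delta^2\nu\ell+\frac{9\delta^2\nu^2\ell}{2\theta}\le500\,\delta^2\ell^2L\nu.$$

By (1), these errors sum to at most $\nu/100$ over the period. We also have $\Phi(0)\le\theta\ell\ln m\le\nu/100$ and $\Phi(\hat A)\ge\sum_{i\le\ell}\lambda_i(\hat A)$. Telescoping and applying (4), we obtain
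$$\sum_e\langle I-P_e,B_e\rangle\le\operatorname{tr}W-\lambda+\frac{2\nu}{100}.$$

Indices with $p_i=1$ are always selected. Every other index has $a_i<2\nu$, and hence $v_i^TB_ev_i\le3\delta\nu$. The independent variables $\langle\Pi_e,B_e\rangle$ therefore range over intervals of length at most $3\ell\delta\nu$. By Hoeffding's inequality and (1), their sum is within $\nu/100$ of its mean with high probability. ■

Let $O_e$ be the optimal k-means cost of the points sent to Grid in epoch $e$. The immediate bound on $\sum_eO_e$ is $E\ell\lambda$. Using it would put $k$ in the exponent of $L$ in the number of labels. The next lemma reduces the dependence on $E$ to $h^2=O(\log^2E)$.

*Lemma 6:* With high probability, $\sum_eO_e\le70\,\ell h^2(\lambda+\nu)$.

*Proof:* Let $\Lambda=\lambda+\nu$. In each epoch, call an index *high* if $a_i\ge3\Lambda$, and *low* otherwise. By (5), high indices are always selected. Let $\Pi_e'$ project onto the high eigenvectors. Using the images of the optimal centers under $\Pi_e'$ as centers gives
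$$O_e\le\langle\Pi_e',W_e\rangle+\langle\Pi_e-\Pi_e',B_e\rangle.\tag{7}$$
Let $\varphi(a)=a/(a+\Lambda)$, and put $F_e=\varphi(A_e)=I-\Lambda(A_e+\Lambda I)^{-1}$. These matrices increase with $e$ in the semidefinite order.

We begin with the first term of (7). Let $G_e=(F_e-I/2)_+$. Then $G_0=0$ and $\Pi_e'\preceq16G_e^2$. By (4), $G_e$ has rank at most $k$, so $\|G_e\|_F^2\le k/4$.

For $s<t$ we have $G_t\succeq F_t-I/2\succeq F_s-I/2$, and hence $\langle G_s,G_t\rangle\ge\|G_s\|_F^2$. Equivalently,
$$\|G_t-G_s\|_F^2\le\|G_t\|_F^2-\|G_s\|_F^2.$$
The squared increments at each level of Lemma 2 thus sum to at most $k/4$. That lemma gives a single matrix $\Xi$ with $\operatorname{tr}\Xi\le h^2k/4$ and $G_e^2\preceq\Xi$ for all $e$. Therefore
$$\sum_e\langle\Pi_e',W_e\rangle\le16\langle\Xi,W\rangle\le4kh^2\lambda.\tag{8}$$

We turn to the second term of (7). We have $B_e\preceq A_e+\Lambda I$. Also, $I-(I+K)^{-1}\succeq K/2$ whenever $0\preceq K\preceq I$. These facts imply
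$$F_{e+1}-F_e\succeq\frac\Lambda2(A_e+\Lambda I)^{-1}B_e(A_e+\Lambda I)^{-1}.$$
For a low index, this gives $v_i^TB_ev_i\le32\Lambda\,v_i^T(F_{e+1}-F_e)v_i$. Let $a_i'=\lambda_i(A_{e+1})\ge a_i$. By von Neumann's trace inequality,
$$\mathbb E\langle\Pi_e-\Pi_e',B_e\rangle\le32\Lambda\langle P_e,F_{e+1}-F_e\rangle\le32\Lambda\sum_ip_i\big(\varphi(a_i')-\varphi(a_i)\big).$$

Consider the last sum over all epochs. Since $p_i\le1$, the terms with $i\le\ell$ total at most $\ell$. For the other terms, use the convex function
$$\psi(a)=\theta\ln\sum_{i>\ell}e^{a_i/\theta}.$$
The numbers $p_i$ with $i>\ell$ are proportional to $e^{a_i/\theta}$ and sum to at most $\ell$. Hence $p_i\le\ell\,\partial_i\psi(a)$. Since $\varphi'\le1/\Lambda$, these terms contribute at most $\ell(\psi(a')-\psi(a))/\Lambda$ in one epoch. The total increase of $\psi$ is at most $\lambda_{\ell+1}(\hat A)\le\Lambda$, so they also total at most $\ell$.

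The second terms of (7) thus have total expectation at most $64\ell\Lambda$. They are independent and lie in $[0,4\ell\delta\Lambda]$. By Hoeffding's inequality and (1), their sum is at most $65\ell\Lambda$ with high probability. Adding (8) completes the proof. ■

Let $g_e\ge0$ be the gain of the partition made by Split in epoch $e$, evaluated on the projected pieces $(I-\Pi_e)x$.

*Lemma 7:* If the period has $M$ outer epochs, then $\sum_eg_e\ge\nu$ with high probability.

*Proof:* In an outer epoch, the scatter of the outer parts has norm between $\beta=\delta\nu/2$ and $\delta(a_{2\ell+1}+\nu)\le4\beta$. By Lemma 3, their gain is at least $c\beta/L^4$ with probability at least $c/L^2$.

This gain is a sum of non-negative contributions from the directions $v_i$ with $i>2\ell$. Each such direction is selected with probability at most $1/2$, independently of Split. By Markov's inequality, the unselected directions carry at least a quarter of the gain with probability at least $1/3$.

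Thus $g_e\ge c\delta\nu/(8L^4)$ with probability at least $c/(3L^2)$, independently over the outer epochs. By the Chernoff bound, this happens at least $cM/(6L^2)$ times with high probability. It suffices to take $C_1\ge48/c^2$. ■

We can now prove the main result.

*Theorem 1:* Consider a stream, fixed in advance, of at most $N$ points in $\mathbb R^m$ with norms at most $R$ and distinct points at distance at least 1. Given $k\ge2$, $N$ and $R$, *LCluster* uses at most $k^{O(k)}L^{O(1)}$ labels. With probability at least $1-1/N$, its partition of every prefix satisfies
$$\mathrm{cost}\le\mathrm{OPT}_k(X_1,\dots,X_n).$$
It stores $O(m^2)+k^{O(k)}L^{O(1)}$ numbers and uses $\mathrm{poly}(m,k,L)$ operations per record. Operations are counted in exact real arithmetic, with eigendecomposition and the solution of the scalar equation for $\mu$ as primitives.

*Proof:* For large $C_2$, a union bound shows that Lemmas 5, 6 and 7 hold for all periods of all prefixes with probability at least $1-1/N$. Fix a prefix. If it has at most $k$ distinct records, the cost is zero. Otherwise two distinct records share an optimal center, so $\mathrm{OPT}_k\ge1/2$.

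Divide the cost of the clusters of epoch $e$ between the range of $\Pi_e$ and its orthogonal complement. These clusters refine the partition of Grid. They also arise from the partition of Split by deletion and refinement. By Observation 1 and Lemma 1, their cost is at most
$$5\rho^2O_e+\omega+\langle I-\Pi_e,B_e\rangle-g_e.$$
The term $\omega$ is needed only for epochs containing a whole record. Its total is therefore at most $N\omega\le\nu/100$. By Lemma 6, the terms $5\rho^2O_e$ total at most $(\lambda+\nu)/100$. Adding Lemma 5 gives
$$\mathrm{cost}(\text{period})\le\operatorname{tr}W-0.99\lambda+\frac\nu{20}-\sum_eg_e.\tag{9}$$

In a finished period, either $\lambda\ge\nu$ by (4), or $\sum_eg_e\ge\nu$ by Lemma 7. Such a period costs at most $\operatorname{tr}W-0.9\nu$.

Now consider the unfinished period, which may be empty, and let $\nu$ be its scale. By (9), it costs at most $\operatorname{tr}W+\nu/20$. If it has a predecessor, that period saved at least $0.45\nu$, which covers the excess. If it is the first period, then $\lambda\ge\mathrm{OPT}_k/m\ge1/(2N)=\nu$, and (9) is already at most $\operatorname{tr}W$. The traces of the matrices $W$ sum to $\mathrm{OPT}_k$ over all periods. This proves the cost bound.

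There are $O(LE)$ epochs, and no more cut records than epochs. Each epoch uses $O(L^4)\cdot O(kL^3)\cdot(O(\ell h))^\ell$ labels. Since $E=(\ell L)^{O(1)}$ and $h^\ell\le\ell!\,e^h\le\ell^\ell E^{O(1)}$, the total is $k^{O(k)}L^{O(1)}$.

The algorithm stores a constant number of $m\times m$ matrices, the first $k$ distinct records, the running sums of Split, and the counts and marks of Grid. A record meets $O(LE)$ epochs. The space and time bounds follow. ■

### C. Reducing the Space and the Number of Labels

Theorem 1 holds in every dimension, but its memory grows with the dimension. A sketch removes this dependence. As observed in [1], the assignments then depend on the randomness of the sketch. This causes no difficulty here, because one event preserves the costs of all partitions.

*Theorem 2:* Let $0<\epsilon\le1$. A fixed stream of at most $N$ categorical records with $d$ attributes can be labeled online with $k^{O(k)}\log^{O(1)}(Nd)$ labels, so that with probability at least $1-2/N$ every prefix has cost at most $(1+\epsilon)\mathrm{OPT}_k$. The algorithm stores $O(\epsilon^{-4}\log^2N)+k^{O(k)}\log^{O(1)}(Nd)$ words, where a word holds a real number or an attribute-value pair.

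*Proof:* Take a scaled random sign matrix with $O(\epsilon^{-2}\log N)$ rows and $O(\log N)$-wise independent entries. With probability at least $1-1/N$, it preserves the squared norms and squared pairwise distances of $N$ fixed vectors to within $1\pm\epsilon/3$ [15]. Its seed occupies $O(\log N)$ words.

The cost of a cluster $C$ is the sum of its squared pairwise distances divided by $|C|$. Hence the cost of every partition is preserved to within the same factors. The images have norm at most $2\sqrt d$, and distinct images are at distance at least 1. Run *LCluster* on the images, giving a default label to any image of larger norm. The resulting ratio is at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ■

At ratio $1+\epsilon$, the exponential dependence on $k$ can also be removed, although we then give up efficiency.

*Theorem 3:* Under the assumptions of Theorem 1, let $1/N\le\epsilon\le1$. There is an online algorithm, with unrestricted time and space, which uses $O(kL^4/\epsilon^3)$ labels in expectation. With probability at least $1-2/N$, every prefix has cost at most $(1+\epsilon)\mathrm{OPT}_k$.

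*Proof:* It suffices to obtain ratio $1+O(\epsilon)$. After sketching as above and rescaling by a constant, we may assume $m=O(L/\epsilon^2)$. We label records by identity while at most $k$ distinct ones have appeared, so we may assume $\mathrm{OPT}_k\ge1/2$.

Let $\mathcal C$ be a $\sqrt{\epsilon/N}$-net of the ball of radius $R$, chosen so that $H=\ln(2L|\mathcal C|)=O(mL)$. Moving the optimal centroids to the net gives $k$ centers of total cost $O^*\le(1+2\epsilon)\mathrm{OPT}_k$.

The algorithm works in stages with a budget $b$, initially $1/2$. Let $f=\epsilon b/(kH)$. At the start of a stage, each $c\in\mathcal C$ receives weight $1/|\mathcal C|$ and an independent exponential threshold of mean 1. It is *open* once its weight reaches its threshold.

For an arriving point $x$, consider multiplying the weight of each $c$ by
$$\exp\big((\alpha-\|x-c\|^2)_+/f\big).$$
Let $\alpha_x$ be the least $\alpha\ge0$ for which the set $\{c:\|x-c\|^2\le\alpha\}$ then has weight at least $2L$. If the values $\alpha_x$ of the stage now sum to more than $2b$, give $x$ a private label, double $b$, and start a new stage. Otherwise apply the update, and label $x$ by the stage and an open center in this set. If there is none, use a default label.

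The weights do not depend on the thresholds. The set therefore contains an open center with probability at least $1-e^{-2L}$. With probability at least $1-1/N$, every prefix has cost at most $\sum_x\alpha_x$.

As $\alpha$ increases to $\alpha_x$, the weights which are growing have total at most $2L$. Hence no weight exceeds $2L$, and each point raises the total weight by at most $2L\alpha_x/f$.

The first fact gives $\sum_x(\alpha_x-\|x-c\|^2)_+\le fH$ for every $c$, where the sum covers a stage including its last point. Summing over the $k$ net centers, we find that $\sum_x\alpha_x$ is at most their cost on the stage plus $\epsilon b$. A finished stage thus has $b\le O^*$. Consequently, there are $O(L)$ stages, their budgets sum to at most $4O^*$, and the total cost is at most $(1+4\epsilon)O^*$.

By the second fact, the total weight in a stage is at most $1+4Lb/f=O(kmL^2/\epsilon)$. This bounds the expected number of open centers in the stage, and the label bound follows. ■

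## III. Lower Bound Results

We first show that the number of labels must grow with the stream length, even when all distinct records are at the same distance.

*Theorem 4:* Let $2\le k\le\sqrt N$. Suppose that an online algorithm uses at most $K$ labels. Suppose also that, on every one-attribute categorical stream of length $N$, its cost is at most $\mathrm{OPT}_k$ with probability at least $1/2$. Then $K=\Omega(k\log N)$.

*Proof:* Generate an infinite stream in which each record repeats the previous value with probability $1/2$, and otherwise takes a new value. Present its first $N$ records.

Fix a label, and consider the $i$th run of equal values which contributes to it. Let $Y_i$ be the number of records from the first such contribution to the end of the run. By memorylessness, the $Y_i$ are independent geometric variables of mean 2. We extend them to an infinite sequence with independent copies.

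If the $i$th run contributes $f_i$ records, then $1\le f_i\le Y_i$. The gain of the label is therefore
$$\frac{\sum_if_i^2}{\sum_if_i}\le\sup_s\frac1s\sum_{i\le s}Y_i^2.$$
These averages form a reverse martingale. By Doob's $L^2$ inequality, their supremum has expectation at most $2(\mathbb EY_1^4)^{1/2}=O(1)$. The expected gain of the algorithm is thus $O(K)$.

With probability $1-o(1)$, the stream contains its first $\lfloor N/3\rfloor$ runs in full. Each run independently has length at least $\frac14\log_2N$ with probability at least $N^{-1/4}$. Hence at least $k-1$ runs are this long with probability $1-o(1)$. Giving them their own clusters yields gain $\Omega(k\log N)$. The algorithm must match this with probability $1/2-o(1)$, which proves the bound. ■

Theorem 2 shows that the assignments may safely depend on the sketch. In contrast, the stream cannot be allowed to depend on the assignments.

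*Theorem 5:* A deterministic online algorithm which achieves cost at most $\mathrm{OPT}_2$ on all streams of $N$ vectors in $\{-1,0,1\}^m$, for all $m\le N$, needs $\Omega(\sqrt{N/\log N})$ labels. The same holds for a randomized algorithm which succeeds with positive probability against every adversary who sees the earlier labels.

*Proof:* Suppose that the algorithm uses $K\le\sqrt N$ labels. Choose $m=O(K\log N)$ with $(2mN+1)^K\le2^{m/2}$.

At each step, group the vectors of $\{0,1\}^m$ by their dot products with the $K$ current cluster sums. Some group has at least $2^{m/2}$ members. A Hamming ball of radius $m/10$ has fewer members than this, so two vectors in the group differ in more than $m/10$ positions. Present their difference as the next record.

Every record is orthogonal to the sum of the cluster which it joins. Each cluster therefore satisfies $\|\sum_{x\in C}x\|^2=\sum_{x\in C}\|x\|^2\le m|C|$. The total gain is at most $Km$.

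On the other hand, some coordinate takes the same nonzero value in at least $N/20$ records. Separating these records from the rest gives gain at least $N/20$. A lossless algorithm must have $Km\ge N/20$, and the result follows. ■

## IV. Conclusions and Summary

Permanent assignments need not reduce the quality of a stream clustering. For each fixed $k$, and for streams fixed in advance, a number of labels polylogarithmic in $NR$ suffices to match the optimal offline k-means cost in any dimension. For categorical records, the total dot-product similarity is then at least that of every partition into $k$ clusters. This guarantee remains informative over massive domains, where approximation ratios may not be. Randomization is necessary for it, and so is a logarithmic number of labels.

The results are theoretical. We have not optimized the constants or the exponent of $L$, both of which are large, and we report no experiments. The main open question is the dependence on $k$ for lossless clustering. Our lower bound is linear in $k$, while our upper bound is $k^{O(k)}$.
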